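\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sparsifying Submodular Hypergraphs: Minimum-Norm Subgradients, Chaining and a Nearly Tight Quadratic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every sum of nonnegative submodular functions on $n$ elements is approximated on all subsets, within a factor $1\pm\eps$, by a weighted sum of $O(\eps^{-2}n^2\log n)$ of its terms. Neither symmetry nor monotonicity is assumed, and the weights can be found in randomized polynomial time. This improves the $O(\eps^{-2}n^3)$ bound of Kenneth and Krauthgamer for cut sparsifiers of submodular hypergraphs. We also prove a lower bound of $\Omega(\eps^{-2}n^2)$ for $\eps\ge n^{-1/2}$, so the optimal size is determined up to one logarithmic factor. The proof measures the importance of a hyperedge by evaluating Lov\'asz extensions at the reciprocals of $2n$ minimum-norm subgradients. The sparsifiers preserve the energy of the $1$-Laplacian, and we show that the same bound fails for $p$-Laplacians with $p>2$.
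\end{abstract}

\section{Introduction}

A cut sparsifier of a graph is a reweighted subgraph in which every cut keeps its weight up to a factor $1\pm\eps$. Graphs on $n$ vertices have sparsifiers with $O(\eps^{-2}n\log n)$ edges~\cite{BK}, and even with $O(\eps^{-2}n)$ edges~\cite{BSS}. The first of these bounds also holds for hypergraphs in which all cuts of a hyperedge cost the same~\cite{CKN}.

In clustering and inference problems, the cost of cutting a hyperedge often depends on how it is cut. Li and Milenkovic~\cite{LM} modeled this by giving each hyperedge a symmetric submodular weight function. They defined $p$-Laplacians through the Lov\'asz extensions of these functions and developed their spectral theory. Yoshida~\cite{Yos} independently studied a model that also allows asymmetric functions, such as directed cuts. A submodular hypergraph can have exponentially many hyperedges, which raises the question of how many are needed to preserve its cuts.

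The answer is known up to logarithmic factors for three classes of weights. For symmetric weights, Jambulapati, Lee, Liu and Sidford~\cite{JLLS} showed that $\tilde O(\eps^{-2}n)$ hyperedges suffice, using the fact that the Lov\'asz extensions are then seminorms. Khanna, Putterman and Sudan~\cite{KPS} deduced the same bound for monotone weights. For directed hypergraphs, Oko, Sakaue and Tanigawa~\cite{OST} proved an upper bound of $\tilde O(\eps^{-2}n^2)$ and a lower bound of $\Omega(\eps^{-1}n^2)$.

For arbitrary nonnegative submodular weights, the first polynomial bound was obtained by Kenneth and Krauthgamer~\cite{KK}. They found importance scores that sum to $O(n^2)$ and took a union bound over the $2^n$ cuts, which gives $O(\eps^{-2}n^3)$ hyperedges. This left open where between $n^2$ and $n^3$ the answer lies. To our knowledge, their bound has not been improved.

We make three contributions. First, we construct new scores, again of total $O(n^2)$, that control the marginal contributions of individual vertices to a cut (Theorems~\ref{thm:scores} and~\ref{thm:chain}). Second, we use them to compute sparsifiers with $O(\eps^{-2}n^2\log n)$ hyperedges in randomized polynomial time (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Third, we show that $\Omega(\eps^{-2}n^2)$ hyperedges can be necessary (Theorem~\ref{thm:lower}). The exponents of $n$ and $\eps$ are thereby settled. We do not know whether the factor $\log n$ is needed.

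The starting point is the mechanism behind the nodal domain theorems of~\cite{LM}: a subgradient of a Lov\'asz extension at a vector $x$ is also a subgradient at every nondecreasing function of $x$. The minimum-norm point $\pi$ of a base polytope is a subgradient at $-\pi$. If $\pi$ is positive, it is therefore a subgradient at $1/\pi$, and the energy of $1/\pi$ equals $\langle\pi,1/\pi\rangle$, the number of elements. The share of a hyperedge in this energy is a natural score. Each cut gives rise to its own scores of this type. We prove that they are all dominated by the sum of $2n$ scores attached to single vertices.

\subsection{Other related works and techniques}

Hypergraph sparsification was studied earlier in~\cite{KoK,SY,BST}, and sparsification of sums of submodular functions in~\cite{RY}. Our linking functions extend the directed minimum cuts between pairs of vertices used in~\cite{KK} to pairs of sets. They satisfy the inequality of Schrijver's linking systems~\cite{Sch}. The theory of minimum-norm bases is due to Fujishige~\cite{Fuj}, and our comparison lemma for them is an instance of the monotonicity principle of Topkis~\cite{Top}. Quanrud~\cite{Qua} used a related decomposition by strengths to sparsify the quotients of a submodular function. Our scores play a role similar to that of Lewis weights~\cite{CP}.

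Repeated random halving is a standard device~\cite{Tal,OST}, and chaining was applied to hypergraphs in~\cite{BST}. The lower bound uses complete bipartite blocks of size about $\eps^{-2}$, as in~\cite{ACK}.

Section~\ref{sec:prelim} fixes notation and recalls the facts about submodular functions that we need. Section~\ref{sec:scores} constructs the scores and the decomposition of a cut. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:lower} the lower bounds. The proofs are given in the Appendix.

\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, $V$ is a set of $n\ge2$ vertices and $\bar S=V\setminus S$. For a vector $y$ and a set $S$ we write $y(S)=\sum_{u\in S}y(u)$. Braces around singletons are often omitted.

\subsection{Submodular Hypergraphs and Sparsifiers}

A set function $h$ is \emph{submodular} if $h(S)+h(T)\ge h(S\cup T)+h(S\cap T)$ for all $S,T$. A \emph{submodular hypergraph} $G=(V,E,\mathbf w)$ consists of a finite set $E$ of hyperedges and a submodular function $w_e:2^V\to\R_{\ge0}$ for each $e\in E$. A function defined on the subsets of a set $e\subseteq V$ is extended by $w_e(S)=w_e(S\cap e)$. Unlike in~\cite{LM}, the functions need not be symmetric. The \emph{cut function} of $G$ is
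\[
W(S)=\sum_{e\in E}w_e(S).
\]

\begin{definition}
A vector $s\in\R_{\ge0}^E$ is an \emph{$\eps$-sparsifier} of $G$ if
\[
\Big|\sum_{e\in E}s_ew_e(S)-W(S)\Big|\le\eps\,W(S)\qquad\text{for all }S\subseteq V.
\]
Its \emph{size} is the number of its nonzero entries.
\end{definition}

We call $G$ \emph{normalized} if $w_e(\emptyset)=w_e(V)=0$ for all $e$. This can be arranged at the cost of two vertices.

\begin{lemma}\label{lem:normalize}
Let $w:2^V\to\R_{\ge0}$ be submodular and let $V'=V\cup\{a,b\}$, where $a,b$ are new vertices. There is a submodular function $w':2^{V'}\to\R_{\ge0}$ with $w'(\emptyset)=w'(V')=0$ and $w'(S\cup a)=w(S)$ for all $S\subseteq V$. Each value of $w'$ can be computed from one value of $w$.
\end{lemma}

\subsection{Lov\'asz Extensions and Minimum-Norm Subgradients}

Let $h$ be submodular on a ground set $\Omega$ of size $k$, with $h(\emptyset)=0$. Its \emph{base polytope} is
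\[
\cB(h)=\{y\in\R^\Omega:\ y(S)\le h(S)\text{ for all }S\subseteq\Omega,\ y(\Omega)=h(\Omega)\}.
\]
For $x\in\R^\Omega$ with $x_{i_1}\ge\dots\ge x_{i_k}$, put $S_j=\{i_1,\dots,i_j\}$. The \emph{Lov\'asz extension} of $h$ is
\begin{equation}\label{eq:lovasz}
\hat h(x)=\sum_{j<k}h(S_j)(x_{i_j}-x_{i_{j+1}})+h(\Omega)x_{i_k}=\max_{y\in\cB(h)}\langle y,x\rangle .
\end{equation}
The second equality is the classical greedy characterization, and the maximizers are the subgradients of $\hat h$ at $x$~\cite{Lov,Bach}.

Following~\cite{LM}, the energy of the $p$-Laplacian of a normalized hypergraph is
\[
Q_p(x)=\sum_{e\in E}\hat w_e(x)^p .
\]
By~\eqref{eq:lovasz}, $Q_1(x)$ is a nonnegative combination of values of $W$. An $\eps$-sparsifier therefore preserves $Q_1$ on all of $\R^V$ up to a factor $1\pm\eps$. For fixed vertex weights, it preserves all min-max eigenvalues of the $1$-Laplacian and all $k$-way Cheeger constants up to the same factor.

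The next lemma is the form in which we use the stability of subgradients under monotone maps. It is due to Fujishige~\cite{Fuj}, and we include the short proof.

\begin{lemma}\label{lem:tight}
Suppose that $h$ is also nondecreasing, and let $\pi$ be the point of $\cB(h)$ of least Euclidean norm. Then $\pi\ge0$, and for every $\tau$ the set $T=\{u:\pi(u)\le\tau\}$ satisfies $\pi(T)=h(T)$.
\end{lemma}

\section{Scores for Submodular Hyperedges and the Decomposition of Cuts}\label{sec:scores}

In this section $G$ is normalized. We first replace each weight function by a monotone function of two sets.

\begin{definition}
For disjoint $X,Z\subseteq V$, the \emph{linking function} of $e$ is
\[
L_e(X,Z)=\min\{w_e(S):\ X\subseteq S\subseteq\bar Z\},
\]
and $L=\sum_eL_e$. An ordered pair $(u,v)$ of distinct vertices is \emph{linked} if $L(u,v)>0$. The number of linked pairs is denoted by $\kappa$, so that $\kappa\le n(n-1)$.
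\end{definition}

\begin{lemma}\label{lem:link}
The linking functions have the following properties.
\begin{itemize}
\item[1)] $L_e$ is nondecreasing in each argument, it vanishes if either argument is empty, and $L_e(S,\bar S)=w_e(S)$.
\item[2)] If $X\cap Z=X'\cap Z'=\emptyset$, then
\begin{equation}\label{eq:link}
L_e(X,Z)+L_e(X',Z')\ge L_e(X\cup X',Z\cap Z')+L_e(X\cap X',Z\cup Z').
\end{equation}
In particular, $L_e$ is submodular in each argument.
\item[3)] $L_e(X,Z)\le\sum_{v\in Z}L_e(X,v)\le\sum_{u\in X}\sum_{v\in Z}L_e(u,v)$.
\end{itemize}
\end{lemma}

If $\kappa=0$, then all weights vanish by 1) and 3), and the zero vector is a sparsifier. We assume $\kappa\ge1$ from now on.

The \emph{reverse} of $G$ has the weights $S\mapsto w_e(\bar S)$. It is a normalized submodular hypergraph, its linking functions are $(X,Z)\mapsto L_e(Z,X)$, and it has the same $\kappa$. Objects defined for the reverse are marked with a star.

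\subsection{Comparison of Minimum-Norm Subgradients}

For $\emptyset\ne Z\subsetneq V$, the function $L(\cdot,Z)$ is nondecreasing and submodular on the ground set $\bar Z$. Let $\pi_Z\in\R^{\bar Z}$ be the minimum-norm point of its base polytope, and let
\[
T_Z(\tau)=\{u\in\bar Z:\ \pi_Z(u)\le\tau\}.
\]
These vectors increase with $Z$.

\begin{lemma}\label{lem:compare}
If $v\in Z$, then $T_Z(\tau)\subseteq T_v(\tau)$ for every $\tau$. Equivalently, $\pi_v\le\pi_Z$ on $\bar Z$.
\end{lemma}

\begin{definition}\label{def:score}
The \emph{score of $e$ relative to $Z$} and the \emph{score of $e$} are
\[
\sigma_e(Z)=\int_0^\infty L_e\big(T_Z(\tau),Z\big)\,\frac{d\tau}{\tau^2},
\qquad
\sigma_e=\sum_{v\in V}\big(\sigma_e(v)+\sigma_e^*(v)\big).
\]
\end{definition}

When $\pi_Z>0$, the substitution $\theta=1/\tau$ shows that $\sigma_e(Z)$ is the Lov\'asz extension of $L_e(\cdot,Z)$ evaluated at $1/\pi_Z$. The score $\sigma_e$ involves only $2n$ relative scores, but it dominates those of every cut.

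\begin{theorem}\label{thm:scores}
The scores satisfy $\sum_{e}\sigma_e\le2\kappa$. Moreover, for every $e$ and every $\emptyset\ne S\subsetneq V$,
\[
\sigma_e(\bar S)+\sigma_e^*(S)\le\sigma_e .
\]
\end{theorem}

\subsection{A Multiscale Decomposition of Cuts}

To avoid a union bound over all cuts, we approximate a cut by recording the sides of only some of its vertices. Fix $\emptyset\ne S\subsetneq V$, and for $U\subseteq V$ put
\[
g_e(U)=L_e(U\cap S,\,U\cap\bar S),\qquad g=\sum_eg_e .
\]
Each $g_e$ is nondecreasing, vanishes on sets with at most one element, and has $g_e(V)=w_e(S)$.

\begin{definition}
The \emph{peeling} of $S$ is the following sequence. Start with $U_n=V$. For $i=n,\dots,1$, choose $u_i\in U_i$ minimizing $g(U_i)-g(U_i\setminus u_i)$, with ties broken by a fixed rule, and set $U_{i-1}=U_i\setminus u_i$. We also set $U_i=V$ for $i>n$. For $1\le j\le J=\lceil\log_2n\rceil$, define
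\[
\Delta_{e,j}(S)=g_e(U_{2^j})-g_e(U_{2^{j-1}}).
\]
\end{definition}

Write $\gamma_e(u_i)=g_e(U_i)-g_e(U_{i-1})$ and $d_i=\sum_e\gamma_e(u_i)$. Let $I_j=\{i\le n:2^{j-1}<i\le2^j\}$ and $\delta_j=\max_{i\in I_j}d_i$. The function $g$ is usually not submodular, because vertices on opposite sides of the cut reinforce each other. The two properties that we need hold nevertheless.

\begin{lemma}\label{lem:peel}
The peeling of $S$ satisfies:
\begin{itemize}
\item[1)] $\gamma_e(Y)\le L_e(Y,\bar S)$ for all $Y\subseteq S$, and $\gamma_e(Y)\le L_e(S,Y)$ for all $Y\subseteq\bar S$.
\item[2)] $\sum_{j=1}^J2^j\delta_j\le16\,W(S)$.
\end{itemize}
\end{lemma}

Combining this lemma with Theorem~\ref{thm:scores} gives the main estimate. It states that at the scales where many different increments can occur, the increments have correspondingly small Euclidean norm.

\begin{theorem}\label{thm:chain}
As $S$ ranges over the nonempty proper subsets of $V$, the vector $(\Delta_{e,j}(S))_{e\in E}$ takes at most $(2n)^{2^j}$ values. For every such $S$ one has $w_e(S)=\sum_j\Delta_{e,j}(S)$, and for every $\rho>0$,
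\[
\sum_{j=1}^J\Big(2^j\sum_{e:\,\sigma_e\le\rho}\Delta_{e,j}(S)^2\Big)^{1/2}\le\sqrt{32\rho}\;W(S).
\]
\end{theorem}

\section{A Sparsification Algorithm for Submodular Hypergraphs}\label{sec:alg}

Algorithm 1 proceeds in rounds. In each round it keeps the hyperedges with large scores and randomly doubles or deletes each of the others. Peelings are used only in the analysis.

\begin{table}[htb]
\centering
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: Sparsification by minimum-norm scores}\\
\hline
\textbf{Input}: A normalized submodular hypergraph $G$ and $\eps,\eta\in(0,1)$\\
0: Compute $\kappa$. Set $m_*\leftarrow 500^2\,\eps^{-2}\kappa\ln(16n/\eta)$ and $s_e\leftarrow1$ for all $e$.\\
1: \textbf{While} $E'=\{e:s_e>0\}$ has $m>m_*$ elements:\\
2: \quad Compute the scores $\sigma_e$ of the hypergraph with weights $(s_ew_e)_{e\in E'}$.\\
3: \quad Let $E''=\{e\in E':\sigma_e\le4\kappa/m\}$.\\
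4: \quad Draw independent uniform signs $\xi_e\in\{-1,1\}$ for $e\in E''$.\\
5: \quad If $\sum_e\xi_e>0$, replace $\xi$ by $-\xi$.\\
6: \quad Set $s_e\leftarrow(1+\xi_e)s_e$ for $e\in E''$.\\
\textbf{Output}: $s$\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:round}
A round that starts with $m$ hyperedges ends with at most $3m/4$. For any $\beta\in(0,1)$, with probability at least $1-\beta$, the relative change of every cut value during the round is at most
\[
16\sqrt{\frac{\kappa\ln(4n/\beta)}{m}} .
\]
\end{lemma}

The errors of the rounds are dominated by a geometric series, which leads to the main result.

\begin{theorem}\label{thm:main}
The output of Algorithm 1 has size $O(\eps^{-2}\kappa\log(n/\eta))$, and it is an $\eps$-sparsifier of $G$ with probability at least $1-\eta$. If the weights are rational and given by value oracles, the running time is polynomial in $n$, $|E|$ and the bit length of the values and parameters.
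\end{theorem}

\begin{corollary}\label{cor:main}
For $\eps\in(0,1)$, every submodular hypergraph on $n$ vertices, normalized or not, has an $\eps$-sparsifier of size $O(\eps^{-2}n^2\log n)$. If all $w_e$ are nondecreasing and vanish on $\emptyset$, then size $O(\eps^{-2}n\log n)$ suffices. In both cases a sparsifier can be found in polynomial time with probability at least $1-1/n$.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

The general bound of Corollary~\ref{cor:main} is optimal up to the logarithm, already for directed hyperedges with at most two tails and one head.

\begin{theorem}\label{thm:lower}
For $n^{-1/2}\le\eps<1$, there is a normalized submodular hypergraph on $n$ vertices all of whose $\eps$-sparsifiers have size $\Omega(\eps^{-2}n^2)$.
\end{theorem}

Our sparsifiers preserve $Q_1$, and one may ask for the same guarantee for other $p$-Laplacians. This is impossible for $p>2$. We leave the range $1<p\le2$ open.

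\begin{proposition}\label{prop:p}
Fix $p>2$. For infinitely many $n$ there is a normalized submodular hypergraph on $n$ vertices with the following property. Every $s\in\R_{\ge0}^E$ that satisfies $|\sum_es_e\hat w_e(x)^p-Q_p(x)|\le Q_p(x)/4$ for all $x$ has $\Omega_p(n^p)$ nonzero entries.
\end{proposition}

Finally, we explain why a simpler route to the upper bound fails. Directed hypergraphs can be sparsified by passing to the $n^2$ ordered pairs of vertices~\cite{KPS}. If every normalized weight function were a maximum of directed cut functions, it would be a seminorm of the indicator vector of the cut pairs, and~\cite{JLLS} would apply in dimension $n^2$. Some weight functions are very far from having this form.

\begin{proposition}\label{prop:lift}
For $n=2(2^k-1)$ there are a normalized weight function $w$ and a set $S_0$ with $w(S_0)=n/2$, such that every nonnegatively weighted directed graph whose cut function is at most $w$ has cut value at most $k$ at $S_0$.
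\end{proposition}

\newpage
\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Preliminary Proofs}

\subsection{Proof of Lemma~\ref{lem:normalize}}
For $S\subseteq V'$, define
\[
w'(S)=w(S\cap V)-w(\emptyset)\,\mathbf 1\big[S\cap(V\cup a)=\emptyset\big]-w(V)\,\mathbf 1\big[V\cup b\subseteq S\big].
\]
Both indicator functions are supermodular and $w\ge0$, so $w'$ is submodular. At most one indicator equals $1$, and in that case $w'(S)=0$. Otherwise $w'(S)=w(S\cap V)$. All the claims follow.

\subsection{Proof of Lemma~\ref{lem:tight}}
For each $u$ we have $\pi(u)=h(\Omega)-\pi(\Omega\setminus u)\ge h(\Omega)-h(\Omega\setminus u)\ge0$.

The optimality condition for $\pi$ is $\langle y-\pi,\pi\rangle\ge0$ for all $y\in\cB(h)$. Thus, for $x=-\pi$, the maximum in~\eqref{eq:lovasz} is attained at $\pi$. Summation by parts gives
\[
0=\hat h(x)-\langle\pi,x\rangle=\sum_{j<k}\big(h(S_j)-\pi(S_j)\big)(x_{i_j}-x_{i_{j+1}}).
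\]
Every term is nonnegative, so $h(S_j)=\pi(S_j)$ whenever $x_{i_j}>x_{i_{j+1}}$. The set $T$ is such an $S_j$, or $\emptyset$, or $\Omega$.

\subsection{Proof of Lemma~\ref{lem:link}}
Statement 1) follows from the definition, since $w_e\ge0$ and $w_e(\emptyset)=w_e(V)=0$.

For 2), let $S$ and $S'$ attain the two minima on the left of~\eqref{eq:link}. Then $S\cup S'$ contains $X\cup X'$ and avoids $Z\cap Z'$, while $S\cap S'$ contains $X\cap X'$ and avoids $Z\cup Z'$. Submodularity of $w_e$ gives~\eqref{eq:link}. Taking $Z=Z'$ or $X=X'$ gives submodularity in each argument.

Statement 3) holds because a nonnegative submodular function is subadditive.

\section{Proof of Lemma~\ref{lem:compare}}
Put $T=T_Z(\tau)$ and $T'=T_v(\tau)$. Then
\begin{align*}
\pi_Z(T)+\pi_v(T')&\stackrel{1)}{=}L(T,Z)+L(T',v)\\
&\stackrel{2)}{\ge}L(T\cup T',v)+L(T\cap T',Z)\\
&\stackrel{3)}{\ge}\pi_v(T\cup T')+\pi_Z(T\cap T').
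\end{align*}
Here 1) is Lemma~\ref{lem:tight}, 2) is~\eqref{eq:link} with $v\in Z$, and 3) holds because $\pi_v$ and $\pi_Z$ lie in their base polytopes. Rearranging gives
\[
\pi_Z(T\setminus T')\ge\pi_v(T\setminus T').
\]
Every $u\in T\setminus T'$ satisfies $\pi_Z(u)\le\tau<\pi_v(u)$. Hence $T\setminus T'$ is empty.

\section{Proof of Theorem~\ref{thm:scores}}
By Lemma~\ref{lem:tight}, for every nonempty proper subset $Z$,
\[
\sum_e\sigma_e(Z)=\int_0^\infty\pi_Z\big(T_Z(\tau)\big)\frac{d\tau}{\tau^2}
=\sum_{u:\,\pi_Z(u)>0}\pi_Z(u)\int_{\pi_Z(u)}^\infty\frac{d\tau}{\tau^2}
=\big|\{u:\pi_Z(u)>0\}\big| .
\]
In particular, all scores are finite. Since $\pi_v(u)\le L(u,v)$, the pair $(u,v)$ is linked whenever $\pi_v(u)>0$. Thus $\sum_v\sum_e\sigma_e(v)\le\kappa$. The same bound holds for the reverse, and the first claim follows.

Next, Lemma~\ref{lem:link} and Lemma~\ref{lem:compare} give
\[
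L_e\big(T_Z(\tau),Z\big)\le\sum_{v\in Z}L_e\big(T_Z(\tau),v\big)\le\sum_{v\in Z}L_e\big(T_v(\tau),v\big).
\]
Integrating, we obtain $\sigma_e(Z)\le\sum_{v\in Z}\sigma_e(v)$. Apply this to $G$ with $Z=\bar S$ and to the reverse with $Z=S$. Adding the two inequalities proves the second claim.

\section{Proof of Lemma~\ref{lem:peel}}
We begin with 1). Let $Y\subseteq S$ and $u_i\in Y$. Put $X_i=U_i\cap S$ and $Z_i=U_i\cap\bar S$. Apply~\eqref{eq:link} to the pairs $(X_i\setminus u_i,Z_i)$ and $(Y\cap U_i,\bar S)$. Their first components have union $X_i$ and intersection $Y\cap U_{i-1}$, and $Z_i\subseteq\bar S$. Hence
\[
\gamma_e(u_i)=L_e(X_i,Z_i)-L_e(X_i\setminus u_i,Z_i)\le L_e(Y\cap U_i,\bar S)-L_e(Y\cap U_{i-1},\bar S).
\]
When we sum over $u_i\in Y$, the right side telescopes to $L_e(Y,\bar S)$. Inequality~\eqref{eq:link} is symmetric in the two arguments of $L_e$, so the same proof applies to $Y\subseteq\bar S$.

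For 2), let $0\le k<i\le n$. Some set $Y\subseteq U_i\setminus U_k$ with $|Y|\ge(i-k)/2$ lies entirely on one side of the cut. Then
\begin{align*}
g(U_i)-g(U_k)&\stackrel{1)}{\ge}g(U_i)-g(U_i\setminus Y)\\
&\stackrel{2)}{\ge}\sum_{u\in Y}\big(g(U_i)-g(U_i\setminus u)\big)
\stackrel{3)}{\ge}\frac{i-k}{2}\,d_i .
\end{align*}
Step 1) is monotonicity. Step 2) uses submodularity of $L$ in the one argument that is affected by deleting elements of $Y$. Step 3) follows from the choice of $u_i$.

Take $i\in I_j$ with $d_i=\delta_j$, and $k=\lfloor2^{j-2}\rfloor$. Then $i-k\ge2^{j-2}$, so
\[
2^j\delta_j\le8\big(g(U_{2^j})-g(U_{\lfloor2^{j-2}\rfloor})\big).
\]
The differences on the right telescope separately over odd and over even $j$. Their sum is therefore at most $2g(V)=2W(S)$, which proves the claim.

\section{Proof of Theorem~\ref{thm:chain}}
The vector $(\Delta_{e,j}(S))_e$ is determined by the vertices $u_i$ with $i\le\min\{2^j,n\}$, together with the side of the cut on which each of them lies. There are at most $(2n)^{2^j}$ choices for these data. Since $g_e(U_1)=0$ and $U_{2^J}=V$, the increments $\Delta_{e,j}(S)$ sum to $w_e(S)$.

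It remains to prove the inequality. Fix $S$ and define $\pi\in\R_{\ge0}^V$ by
\[
\pi(u)=\begin{cases}\pi_{\bar S}(u),&u\in S,\\ \pi^*_S(u),&u\in\bar S.\end{cases}
\]
Each of the two bases has total mass $L(S,\bar S)=W(S)$, so $\pi(V)=2W(S)$. For $\tau\ge0$, part 1) of Lemma~\ref{lem:peel} gives
\begin{equation}\label{eq:levels}
\gamma_e\big(\{u:\pi(u)\le\tau\}\big)\le L_e\big(T_{\bar S}(\tau),\bar S\big)+L_e\big(S,T^*_S(\tau)\big).
\end{equation}
For $\tau=0$, the right side summed over $e$ is zero by Lemma~\ref{lem:tight}. Since $\gamma_e\ge0$, it follows that $\gamma_e(u)=0$ whenever $\pi(u)=0$. Now integrate~\eqref{eq:levels} against $d\tau/\tau^2$ and apply Theorem~\ref{thm:scores}:
\[
\sum_{u:\,\pi(u)>0}\frac{\gamma_e(u)}{\pi(u)}\le\sigma_e(\bar S)+\sigma_e^*(S)\le\sigma_e .
\]

Let $B_j=\{u_i:i\in I_j\}$, so that $\Delta_{e,j}(S)=\gamma_e(B_j)$. The last display and the Cauchy--Schwarz inequality yield
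\[
\Delta_{e,j}(S)^2\le\sigma_e\sum_{u\in B_j}\gamma_e(u)\pi(u).
\]
For $u\in B_j$ we have $\sum_e\gamma_e(u)\le\delta_j$. Therefore
\[
\sum_{e:\,\sigma_e\le\rho}\Delta_{e,j}(S)^2\le\rho\,\delta_j\,\pi(B_j).
\]
The sets $B_j$ are disjoint. A second use of Cauchy--Schwarz, together with part 2) of Lemma~\ref{lem:peel}, gives
\begin{align*}
\sum_j\big(2^j\rho\,\delta_j\,\pi(B_j)\big)^{1/2}
&\le\sqrt\rho\,\Big(\sum_j2^j\delta_j\Big)^{1/2}\Big(\sum_j\pi(B_j)\Big)^{1/2}\\
&\le\sqrt{\rho\cdot16W(S)\cdot2W(S)}=\sqrt{32\rho}\;W(S).
\end{align*}

\section{Proof of Lemma~\ref{lem:round}}
In this proof, $w_e$, $W$ and $\Delta_{e,j}$ refer to the reweighted hypergraph at the start of the round. Reweighting creates no new linked pairs, so the scores sum to at most $2\kappa$. Hence at most $m/2$ of them exceed $\rho=4\kappa/m$, and $|E''|\ge m/2$. After Step 5, at least half of the signs are negative. Thus at least $m/4$ hyperedges are deleted.

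The round changes $W(S)$ by $\sum_{e\in E''}\xi_ew_e(S)$. Step 5 does not affect the absolute value of this sum, so we may work with the independent signs of Step 4.

Put $\ell=\ln(4n/\beta)$. For a fixed vector $a\in\R^{E''}$, Hoeffding's inequality gives
\[
\mathbb P\Big[|\langle\xi,a\rangle|>\sqrt{2\cdot2^j\ell}\;\|a\|_2\Big]\le2\exp(-2^j\ell).
\]
For each $j$, apply this to all vectors $(\Delta_{e,j}(S))_{e\in E''}$. These vectors do not depend on $\xi$. By Theorem~\ref{thm:chain}, the probability that any of the events occurs is at most
\[
\sum_{j\ge1}2\,(2n)^{2^j}\exp(-2^j\ell)=2\sum_{j\ge1}(\beta/2)^{2^j}\le\beta .
\]
If none occurs, the same theorem shows that for every nonempty proper subset $S$,
\[
\Big|\sum_{e\in E''}\xi_ew_e(S)\Big|
\le\sqrt{2\ell}\,\sum_j\Big(2^j\sum_{e\in E''}\Delta_{e,j}(S)^2\Big)^{1/2}
\le8\sqrt{\ell\rho}\;W(S)=16\sqrt{\frac{\kappa\ell}{m}}\;W(S).
\]
For $S=\emptyset$ and $S=V$, all weights are zero.

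\section{Proof of Theorem~\ref{thm:main}}
The size bound is the stopping condition. Suppose that there are $R$ rounds, and that round $r$ starts with $m_r=x_rm_*$ hyperedges. By Lemma~\ref{lem:round}, on every execution,
\begin{equation}\label{eq:geom}
x_r>(4/3)^{R-r}\qquad(1\le r\le R).
\end{equation}

Apply Lemma~\ref{lem:round} to round $r$, conditionally on the earlier rounds, with $\beta_r=\eta/(4x_r)$. The probability that its bound fails in some round is at most $\mathbb E\sum_{r\le R}\beta_r$. By~\eqref{eq:geom}, this is at most $\eta$.

Suppose that no round fails, and let $\Lambda=\ln(16n/\eta)\ge2$. For $x\ge1$ we have $\ln x\le2(\sqrt x-1)$, and hence $\Lambda+\ln x\le\Lambda\sqrt x$. The relative error of round $r$ is thus at most
\[
\eps_r=16\sqrt{\frac{\kappa(\Lambda+\ln x_r)}{x_rm_*}}\le\frac{16\eps}{500}\,x_r^{-1/4}.
\]
Since $\sum_{i\ge0}(3/4)^{i/4}<15$, inequality~\eqref{eq:geom} gives $\sum_r\eps_r\le\eps/2$. Every cut value is therefore multiplied by a factor between $\prod_r(1-\eps_r)\ge1-\eps/2$ and $\prod_r(1+\eps_r)\le\exp(\eps/2)\le1+\eps$.

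We turn to the running time. There are $O(\log|E|)$ rounds, and each nonzero $s_e$ is a power of two with $O(\log|E|)$ bits. Evaluating $L_e$ is a submodular minimization problem, which is solvable in polynomial time~\cite{GLS}. This provides value oracles for $L(\cdot,v)$ and $L(v,\cdot)$, and it allows us to compute $\kappa$. Given such an oracle, the decomposition algorithm of~\cite{Fuj} finds the minimum-norm base exactly with $O(n)$ submodular minimizations (see also~\cite{Bach}). Finally, $T_v(\tau)$ changes at most $n-1$ times as $\tau$ increases, so each integral in Definition~\ref{def:score} is an explicit sum of at most $n$ terms.

\subsection{Proof of Corollary~\ref{cor:main}}
For the general statement, apply Lemma~\ref{lem:normalize} to every $w_e$. Then apply Theorem~\ref{thm:main} on $n+2$ vertices with $\eta=1/n$, and restrict its guarantee to the sets $S\cup a$ with $S\subseteq V$.

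In the nondecreasing case, add one vertex $b$ and put $w'_e(S)=w_e(S\cap V)\,\mathbf 1[b\notin S]$. The marginal value of a vertex $u\in V$ is nonnegative and nonincreasing on sets that avoid $b$, and it is zero on sets that contain $b$. The marginal value of $b$ is $-w_e(S)$, which is also nonincreasing. Hence $w'_e$ is submodular, and it is normalized.

If $v\ne b$ and $u\ne v$, the set $\{u\}\cup\{b\}$ shows that $(u,v)$ is not linked. Therefore $\kappa\le n$, and Theorem~\ref{thm:main} gives the claim.

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}
A directed hyperedge with tail set $T$ and head $v\notin T$ has the weight function
\[
\mathbf 1[S\cap T\ne\emptyset,\ v\notin S]=\mathbf 1[S\cap(T\cup v)\ne\emptyset]-\mathbf 1[v\in S],
\]
which is normalized and submodular. Let $H$ be a set of $\lfloor n/2\rfloor$ vertices.

If $\eps>1/40$, take all arcs from $\bar H$ to $H$. The set $\{u\}\cup(H\setminus v)$ cuts only the arc $(u,v)$, so all $\Omega(n^2)$ arcs must be kept.

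Now let $\eps\le1/40$ and $k=\lfloor1/(1200\eps^2)\rfloor$. Then $1\le k\le n/1200$ and $k\ge1/(2400\eps^2)$. Choose at least $n/(8k)$ disjoint blocks in $\bar H$, each the union of two disjoint $k$-sets $A$ and $B$. For each block, each $(a,b)\in A\times B$ and each $v\in H$, create a hyperedge with tail set $\{a,b\}$ and head $v$. There are $\Omega(n^2k)$ hyperedges in total.

Let $s$ be an $\eps$-sparsifier. Fix a block and a head $v$, and put $D_{ab}=s_{(a,b,v)}-1$. For $A'\subseteq A$ and $B'\subseteq B$, the set $A'\cup B'\cup(H\setminus v)$ cuts only hyperedges of this block with head $v$. Hence
\[
\Phi(A',B')=\sum_{a,b}D_{ab}\,\mathbf 1[a\in A'\text{ or }b\in B']
\]
satisfies $|\Phi(A',B')|\le\eps k^2$. By inclusion--exclusion,
\[
\Big|\sum_{a\in A',\,b\in B'}D_{ab}\Big|=\big|\Phi(A',\emptyset)+\Phi(\emptyset,B')-\Phi(A',B')\big|\le3\eps k^2 .
\]
Splitting into four rectangles, we get $x^{\mathsf T}Dy\le12\eps k^2$ for all sign vectors $x$ and $y$.

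Let $z_a\le k$ be the number of $b$ with $s_{(a,b,v)}=0$. For these entries $D_{ab}=-1$. Choose $y$ uniformly at random and then choose $x$ optimally. Khintchine's inequality $\mathbb E|\langle c,y\rangle|\ge\|c\|_2/\sqrt2$~\cite{Sza} gives
\[
12\eps k^2\ge\sum_a\mathbb E\Big|\sum_bD_{ab}y_b\Big|\ge\sum_a\sqrt{\frac{z_a}{2}}\ge\frac{1}{\sqrt{2k}}\sum_az_a .
\]
Since $12\eps\sqrt{2k}\le12/\sqrt{600}<1/2$, we obtain $\sum_az_a<k^2/2$. Thus $s$ keeps more than half of the hyperedges for every block and every head, and its size is $\Omega(n^2k)=\Omega(\eps^{-2}n^2)$.

\subsection{Proof of Proposition~\ref{prop:p}}
Let $k=\lceil p\rceil$ and let $q$ be a large prime. Choose $M=\lfloor(q/k)^p/8\rfloor\le q^k$ distinct polynomials of degree less than $k$ over $\mathbb F_q$. Their graphs $\Gamma_1,\dots,\Gamma_M\subseteq\mathbb F_q^2$ have $q$ points each, and any two share fewer than $k$ points.

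Let $V$ be the disjoint union of two copies $P$ and $P'$ of $\mathbb F_q^2$, so that $n=2q^2$. Regard $\Gamma_a$ as a subset of $P$, and let $\Gamma'_a$ be its copy in $P'$. For $1\le a,b\le M$, define the directed cut function
\[
w_{ab}(S)=|\Gamma_a\cap S|\cdot|\Gamma'_b\setminus S| .
\]
On the set $S_{ab}=\Gamma_a\cup(P'\setminus\Gamma'_b)$, the hyperedge $(a',b')$ has weight $|\Gamma_a\cap\Gamma_{a'}|\,|\Gamma_b\cap\Gamma_{b'}|$. Consider $Q_p$ at the indicator vector of $S_{ab}$. The hyperedge $(a,b)$ contributes $q^{2p}$, and all the others together contribute at most
\[
(q^p+Mk^p)^2-q^{2p}\le\tfrac{17}{64}\,q^{2p}.
\]
The assumed upper estimate therefore forces $s_{ab}\le\frac54\cdot\frac{81}{64}<2$ for all $a,b$. If some $s_{ab}$ were zero, the reweighted energy at $S_{ab}$ would be at most $\frac{17}{32}q^{2p}<\frac34q^{2p}$, contradicting the lower estimate. Hence all $M^2=\Omega_p(n^p)$ entries of $s$ are nonzero.

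\subsection{Proof of Proposition~\ref{prop:lift}}
Let $P$ and $P'$ be two copies of the family of nonempty subsets of $\{1,\dots,k\}$, and let $V=P\cup P'$. Consider the real $P\times P'$ matrix
\[
A_{ab}=\mathbf 1[a\cap b\ne\emptyset]=\sum_{c\ne\emptyset}(-1)^{|c|+1}\,\mathbf 1[c\subseteq a]\,\mathbf 1[c\subseteq b].
\]
The second expression writes $A$ as a product of two unitriangular matrices and an invertible diagonal matrix, so $A$ is invertible.

Define $w(S)=\operatorname{rank}A[P\cap S,\,P'\setminus S]$. The ranks of the submatrices of any matrix satisfy~\eqref{eq:link}~\cite{Sch}, so $w$ is submodular. It is normalized, and for $S_0=P$ we have $w(S_0)=2^k-1=n/2$.

Consider a directed graph whose cut function is at most $w$. An arc leaving $S_0$ goes from some $a\in P$ to some $b\in P'$. If $a\cap b=\emptyset$, the arc is cut by $\{a\}\cup(P'\setminus\{b\})$. The function $w$ vanishes on this set, so the arc has weight zero. Every other arc leaving $S_0$ is cut by one of the $k$ sets
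\[
S_i=\{a\in P:i\in a\}\cup\{b\in P':i\notin b\}.
\]
The submatrix corresponding to $S_i$ consists of ones, so $w(S_i)=1$. The total weight of the arcs leaving $S_0$ is therefore at most $k$.

\end{document}
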